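# The Exact Threshold for Gaussian Equivalence in a Hybrid Model of Functional and Varying Coefficient Regressions with Laplace-Type Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a hybrid of functional linear and varying coefficient regressions is asymptotically equivalent, in Le Cam's sense, to the same regression with Gaussian errors of equal Fisher information. The errors are independent of the covariates and have a known density. Its score is bounded and has an $L^2$ modulus of continuity of exact order $|u|^{\delta}$, where $0<\delta<1$. Under moment, noncollinearity and polynomial eigenvalue conditions, equivalence holds if and only if the smoothness index $s$ of the regression function exceeds $1/(2\delta)$. For asymmetric Laplace errors, whose maximum likelihood estimator is the quantile estimator, the threshold is therefore $1$ and not the familiar $1/2$. For $1/2<s\le1$, Laplace data are strictly more informative than Gaussian data. Equivalence fails for Lipschitz varying coefficients, and also for a Brownian predictor with slopes in an $L^2$ ball.

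**Key words and phrases:** Asymptotic equivalence, functional data analysis, Laplace errors, quantile regression, varying coefficient.

**AMS 2000 Subject Classifications:** Primary 62B15, Secondary 62G08, 62G20.

## 1 Introduction

A scalar response often depends on a curve and on several scalar covariates at once. A flexible description of such data is the hybrid model

$$Y=\alpha_0(U)+\boldsymbol X^T\boldsymbol\alpha(U)+\int_0^1\beta(t)Z(t)\,dt+\varepsilon. \tag{1}$$

Feng and Xue (2016) fitted it by least squares. Ding, Zhang and Zhang (2018) used the check loss $\rho_\tau(y)=y\{\tau-I(y<0)\}$ instead. They showed that the slope estimator keeps the rate of Hall and Horowitz (2007) and that the coefficient estimators are asymptotically normal. Kato (2012) had obtained that rate without the varying coefficients. These results suggest that quantile regression, even with heavy tailed errors, is a Gaussian problem in large samples. The strongest form of this statement is asymptotic equivalence, under which all decision problems with bounded loss have the same limiting risks in the two models.

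Equivalence theory for regression began with Brown and Low (1996). Its usual threshold is smoothness $1/2$ (Brown and Zhang, 1998). For Gaussian errors, Reiß (2008) treated multivariate random designs and Meister (2011) treated functional linear regression. For non-Gaussian errors, Grama and Nussbaum (2002) considered a function of one variable on an equispaced grid. They proved equivalence when the square root of the density is differentiable with remainder $O(|u|^{1+\delta})$ and the Hölder smoothness exceeds $1/(2\delta)$, under further moment conditions. Cai and Zhou (2009) approximated binned medians by Gaussian data when the smoothness exceeds $3/4$.

Two questions remain. First, these non-Gaussian constructions group neighbouring design points, which is not possible when the covariate is a curve. Second, the likelihood behind quantile estimation, $f(y)=\tau(1-\tau)e^{-\rho_\tau(y)}$, has $\delta=1/2$, so the known sufficient condition requires smoothness above $1$. To our knowledge, it has not been decided whether this is necessary, even for a function of one variable.

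We answer both questions for known error densities with bounded score, under conditions C1–C6 below. Equivalence holds above $1/(2\delta)$, without knowledge of the covariate distribution and without eigenvalue gaps. For $\delta<1$ it fails at and below $1/(2\delta)$, and either component of (1) can cause the failure alone. Thus Fisher information does not determine the experiment throughout the usual range $s>1/2$.

Several ideas are borrowed. Coupling likelihood ratios and localizing by sample splitting follow Nussbaum (1996). Our coupling runs Skorokhod embeddings in parallel, as Eldan, Mikulincer and Zhai (2020) do for central limit theorems. Grama and Neumann (2006) used Skorokhod embedding in another way for autoregression. We combine the parallel embeddings with a Gram–Schmidt rotation related to that of Reiß (2008). Separating experiments by a sum of many small losses goes back to Brown and Zhang (1998).

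Section 2 describes the experiments and the randomization. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model and Randomization

### 2.1 Model

Write $W=(\boldsymbol X,U,Z)$, $\tilde X=(1,\boldsymbol X^T)^T$, $\alpha=(\alpha_0,\boldsymbol\alpha^T)^T$ and $g(W)=\tilde X^T\alpha(U)+\langle\beta,Z\rangle$. Let $K=\mathrm E(Z\otimes Z)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_k$. The error is independent of $W$ and has density $f=e^{-\rho}$. Put

$$\psi=\rho',\qquad J=\mathrm E\psi(\varepsilon)^2,\qquad \tau=P(\varepsilon<0).$$

The experiment $\mathcal E_n$ consists of $n$ independent copies of $(W,Y)$, with parameter $(\alpha,\beta)\in\Theta$. The experiment $\mathcal G_n$ is the same with $N(0,1/J)$ errors. The deficiency $\mathrm{def}(\mathcal E_n,\mathcal G_n)$ is the infimum, over Markov kernels applied to the data of $\mathcal E_n$, of the largest total variation distance over $\Theta$ from the data of $\mathcal G_n$. Le Cam's distance $\Delta(\mathcal E_n,\mathcal G_n)$ is the larger of the two deficiencies (Le Cam and Yang, 2000).

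### 2.2 Randomization

For a given subsample, let $\hat K$ be the empirical version of $K$. Let $\mathcal S_j$ be the set of pairs $(a,b)$ such that:

- $a$ is an $\mathbb R^{p+1}$-valued piecewise polynomial of degree less than $q$ on $2^j$ equal subintervals of $[0,1]$;
- $b$ lies in the span of the eigenfunctions of $\hat K$ with eigenvalues at least $\mu_j$.

Let $V_j$ be the space of vectors $(\tilde X_i^Ta(U_i)+\langle b,Z_i\rangle)_i$ with $(a,b)\in\mathcal S_j$, for $j_0\le j\le j_1$. Split the sample into two halves. The following steps work in either direction between the experiments.

**Step 1.** Split one half into two quarters. On the first quarter, minimize the check loss over $\mathcal S_{j_0}$ and keep the slope $\hat\beta$. On the second, fix $\hat\beta$ and minimize over the piecewise polynomials to obtain $\hat\alpha$. Use level $\tau$ for errors from $f$ and level $1/2$ for Gaussian errors. Denote the fit by $\hat g$.

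**Step 2.** On the other half, subtract $\hat g(W_i)$ from the responses. Apply the kernel of Lemma A.3, with that half's spaces $V_j$ followed by the whole space, and add $\hat g(W_i)$ back.

**Step 3.** Exchange the halves and repeat Steps 1 and 2.

### 2.3 Tuning parameters

With $q,\nu,s$ as in Section 3 and $s>1/2$, take

$$2^{j_0}\asymp n^{1/(2s+1)},\qquad 2^{j_1}\asymp n^{(2s+1)/(4s)},\qquad \mu_j=2^{-2js/(1+2\nu)}.$$

## 3 Asymptotic Properties

Below, $B$, $B_k$ and $R$ are fixed positive constants, and $|\cdot|$ is the Euclidean norm.

**(C1)** $U$ has a density on $[0,1]$ between $B^{-1}$ and $B$. For all $k\ge2$ and $b\in L^2$, $\mathrm E(|\boldsymbol X|^k\mid U)\le B_k$ and $\mathrm E|\langle b,Z\rangle|^k\le B_k\langle Kb,b\rangle^{k/2}$.

**(C2)** For all square integrable $a$ and $b$,
$$\mathrm E\{\tilde X^Ta(U)+\langle b,Z\rangle\}^2\ge B^{-1}\Big(\int|a|^2+\langle Kb,b\rangle\Big).$$

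**(C3)** $\lambda_j\le Bj^{-\beta_1}$, where $\beta_1>1$.

**(C4)** $\Theta$ consists of all $(\alpha,\beta)$ such that each component of $\alpha$ has Hölder norm of order $q>0$ at most $R$, and $\beta=K^\nu\zeta$ with $\|\zeta\|\le R$. Here $\nu\in[0,1/2]$ is fixed. Order $q=1$ means Lipschitz.

**(C5)** $\rho$ is Lipschitz on $\mathbb R$. For some $\delta\in(0,1]$, $\mathrm E\{\psi(\varepsilon+u)-\psi(\varepsilon)\}^2\le B|u|^{2\delta}$ for all $u$.

**(C6)** The orders in C3 and C5 are exact, and $\delta<1$. That is, $\lambda_j\ge B^{-1}j^{-\beta_1}$, and $\mathrm E\{\psi(\varepsilon+u)-\psi(\varepsilon)\}^2\ge B^{-1}|u|^{2\delta}$ for $|u|\le B^{-1}$.

The smoothness index is

$$s=\min\{q,\ \beta_1(\nu+1/2)\}.$$

**Remark 1.** The condition on $Z$ in C1 holds for centred Gaussian curves, and for independent centred standardized scores that are uniformly bounded. It is stronger than the fourth moment condition of Ding et al. (2018). Condition C2 allows the curve to be correlated with the scalar covariates. The choice $\nu=0$ gives an $L^2$ ball of slopes. Condition C5 imposes no moments on $\varepsilon$.

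**Theorem 1.** *Suppose that C1–C5 hold and $s>1/(2\delta)$. Then $\Delta(\mathcal E_n,\mathcal G_n)\to0$. The kernels leave the covariates unchanged and do not depend on their distribution. The convergence is uniform over covariate distributions satisfying C1–C3.*

**Theorem 2.** *Suppose that C1–C6 hold and $s\le1/(2\delta)$. Then, for every such covariate distribution and every $R>0$,*

$$\liminf_{n\to\infty}\mathrm{def}(\mathcal G_n,\mathcal E_n)>0.$$

*Hence, under C1–C6, the experiments are asymptotically equivalent if and only if $s>1/(2\delta)$.*

**Theorem 3.** *Let $f(y)=\tau(1-\tau)e^{-\rho_\tau(y)}$. Suppose that C1–C4 hold and $\lambda_j\asymp j^{-\beta_1}$. Then*

*(i) $\mathrm{def}(\mathcal E_n,\mathcal G_n)\to0$ whenever $s>1/2$;*

*(ii) $\mathrm{def}(\mathcal G_n,\mathcal E_n)\to0$ if and only if $s>1$.*

**Remark 2.** The mechanism is related to the observation of Fisher (1934) that the configuration of a Laplace sample carries information about the precision of its median. Suppose that $D$ coefficients are estimated, and let $r=(D/n)^{1/2}$. Their precisions fluctuate by a relative amount $r^\delta$, and the data show which directions are favoured. Selecting these directions lowers a quadratic loss by $Dr^\delta$, whereas the loss has standard deviation of order $D^{1/2}$. The gain matters when $Dr^{2\delta}\gtrsim1$. With $D\asymp n^{1/(2s+1)}$, this is the condition $s\le1/(2\delta)$.

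## 4 Examples

Assume C1–C4 and $\lambda_j\asymp j^{-\beta_1}$. The theorems give the following conclusions.

| Error distribution | $\delta$ | Equivalence |
|---|---|---|
| Asymmetric Laplace | $1/2$ | if and only if $s>1$ |
| $\psi(y)=\mathrm{sign}(y)\min(\lvert y\rvert,1)^\gamma$, $0<\gamma<1/2$ | $\gamma+1/2$ | if and only if $s>1/(1+2\gamma)$ |
| Cauchy, Student, logistic | $1$ | if $s>1/2$ |

For Brownian motion and an $L^2$ ball of slopes, $\beta_1=2$ and $\nu=0$. Laplace regression is then not equivalent to Gaussian regression, however smooth the varying coefficients are. Cauchy regression is equivalent as soon as $q>1/2$. In that range, Cauchy and Laplace errors of equal Fisher information give inequivalent experiments.

Ding et al. (2018) use the class $|\langle\beta,\phi_j\rangle|\le Cj^{-\beta_2}$. For $\beta_2>1/2$, it lies in a class of type C4 for every $\nu\in[0,1/2]$ with $\nu<(2\beta_2-1)/(2\beta_1)$. With Laplace errors, equivalence therefore holds if $q>1$ and $\beta_1+2\beta_2>3$. It fails if $q\le1$, by Lemma A.9. It also fails if $\beta_1+2\beta_2<3$, because the prior in Lemma A.10 then gives this class probability tending to one.

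## 5 Conclusion

For known densities with bounded score and exact regularity $\delta<1$, we have located the threshold for Gaussian equivalence in the hybrid model, including the boundary case. For the quantile regression likelihood it is smoothness one. The failure concerns general decision problems and does not assert a change in rates of estimation. Necessity for $\delta=1$ and errors that depend on the covariates are not treated here.

## Appendix

The constants $c,C>0$ may change from line to line. Put $h=f^{1/2}$, $\bar\psi(u)=\mathrm E\psi(\varepsilon+u)$ and $\nabla_u^2h=h(\cdot+u)+h(\cdot-u)-2h$. For a subspace with orthogonal projection $P$, its *leverage* is $\max_iP_{ii}$.

We write $A_n\prec a_n$ if $P(|A_n|>n^\eta a_n)\to0$ for every $\eta>0$, uniformly over parameters and covariate distributions. Indexed bounds of this kind hold simultaneously over the index.

**Lemma A.1.** *Under C5, for $|u|\le1$,*

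$$|f(y-u)/f(y)-1|\le C|u|,\qquad \|h(\cdot-u)/h-1-u\psi/2\|_{L^2(f)}\le C|u|^{1+\delta}.$$

*For all $u$, $|\bar\psi(u)-Ju|\le C(|u|^{1+2\delta}+u^2)$.*

**Proof.** The first two claims follow from $\log\{f(y-u)/f(y)\}=\int_0^u\psi(y-t)\,dt$, the boundedness of $\psi$ and C5. Since $\mathrm E\psi(\varepsilon)=0$, the same identity gives
$$\bar\psi(u)=\int_0^u\mathrm E\psi(\varepsilon)\psi(\varepsilon-t)\,dt+O(u^2).$$
Finally,
$$2\mathrm E\psi(\varepsilon)\psi(\varepsilon-t)=J+\mathrm E\psi(\varepsilon-t)^2-\mathrm E\{\psi(\varepsilon-t)-\psi(\varepsilon)\}^2=2J+O(|t|+|t|^{2\delta}).$$
For $|u|>1$ the last claim is trivial. ∎

In the next two lemmas, $V_0\subset V_1\subset\cdots$ is a finite chain of subspaces ending in $\mathbb R^n$. Their projections are $P_j$ and their leverages are $\ell_j$. We put $P_{-1}=0$ and $\theta^j=(P_j-P_{j-1})\theta$.

**Lemma A.2.** *Let $A$ be symmetric with $\|P_k(A^2-I)P_k\|\le1/2$. There is an orthogonal matrix $O$, a Borel function of $A$ and the chain, such that*

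$$|(A-O)\theta^j|\le5|P_j(A^2-I)\theta^j|\qquad\text{for all }\theta\text{ and }j\le k.$$

**Proof.** Let $H_j=V_j\ominus V_{j-1}$, and let $\Pi$ project onto $AV_{j-1}$. The restriction of $(I-\Pi)A$ to $H_j$ is injective. Write its polar decomposition as $O_jR_j$. The isometries $O_j$ have the mutually orthogonal ranges $AV_j\ominus AV_{j-1}$. Extend them to an orthogonal matrix $O$ by a fixed Gram–Schmidt rule.

Take $v\in H_j$, and put $E=A^2-I$ and $e=|P_jEv|$. Write $\Pi Av=Az$ with $z\in V_{j-1}$. The normal equations are $P_{j-1}A^2z=P_{j-1}Ev$, so $|z|\le2e$ and $|Az|\le\sqrt6\,e$. Moreover,
$$(R_j^2-I)v=(P_j-P_{j-1})E(v-z).$$
Since $R_j$ is positive, $|(R_j-I)v|\le|(R_j^2-I)v|\le2e$. Now use $Av-Ov=Az+O_j(R_j-I)v$. ∎

**Lemma A.3.** *Let the laws $\mathsf P_u$ on $\mathbb R$ have densities $l_u$ with respect to $\mathsf P_0$. Suppose that*
$$\|l_u^{1/2}-1-u\psi/2\|_{L^2(\mathsf P_0)}\le C|u|^{1+\delta}\qquad(|u|\le1),$$
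*where $0<\delta\le1$ and $\psi$ is bounded, with mean zero and variance $J>0$ under $\mathsf P_0$. For $n\ge2$ there are kernels, not depending on $\theta$, in both directions between $\bigotimes_i\mathsf P_{\theta_i}$ and $N(\theta,J^{-1}I)$. For $\|\theta\|_\infty\le1$, their total variation errors are at most*

$$C\Big(\sum_i|\theta_i|^{2+2\delta}\Big)^{1/2}+C\log n\sum_j(\ell_j^{1/2}+\|\theta\|_\infty)|\theta^j|. \tag{2}$$

**Proof.** *Embedding.* Let $\omega_1,\dots,\omega_n$ be independent Brownian motions. Skorokhod's embedding, with independent initial randomization, gives i.i.d. pairs $(\omega_i,T_i)$ such that $\omega_i(T_i)$ has the law of $\psi$, $\mathrm ET_i=J$, and $|\omega_i|\le\|\psi\|_\infty$ up to the stopping time $T_i$. In particular, $\pi(t)=P(T_i\ge t)$ decays exponentially and has integral $J$. With further independent randomization, construct $\varepsilon_i\sim\mathsf P_0$ satisfying $\psi(\varepsilon_i)=\omega_i(T_i)$.

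Put
$$L_i=\exp\{\theta_i\omega_i(T_i)-\theta_i^2T_i/2\},\qquad L=\prod_iL_i,\qquad \Lambda=\prod_il_{\theta_i}(\varepsilon_i).$$
Each $L_i$ is bounded and has mean one. Taylor's formula gives $\|L_i^{1/2}-1-\theta_i\psi(\varepsilon_i)/2\|_2\le C\theta_i^2$. Squared Hellinger distance is subadditive over products, so

$$\mathrm E|\Lambda-L|\le C\Big(\sum_i|\theta_i|^{2+2\delta}\Big)^{1/2}. \tag{3}$$

*Rotation.* Let $S_t=\mathrm{diag}\{I(T_i\ge t)\}$. For a large constant $C_0$, let $k(t)$ be the largest $j$ with $\ell_j\le\pi(t)/(C_0\log n)$. Let $O_t$ be given by Lemma A.2 with $A=S_t/\pi(t)^{1/2}$ and $k=k(t)$. If there is no such $j$, or the hypothesis of that lemma fails, put $O_t=I$.

The process $O_t$ is predictable and does not involve $\theta$. By Lévy's theorem,

$$N=J^{-1}\int_0^\infty\pi(t)^{1/2}O_t^T\,d\omega(t)\sim N(0,J^{-1}I).$$

The Gaussian likelihood ratio is $L^*=\exp(J\theta^TN-J|\theta|^2/2)$. The variables $L$ and $L^*$ are stochastic exponentials with integrands $S_t\theta$ and $\pi(t)^{1/2}O_t\theta$. Let $\mathrm E_\theta$ denote expectation under the measure with density $L$. Girsanov's theorem and Pinsker's inequality give

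$$(\mathrm E|L-L^*|)^2\le\int_0^\infty\mathrm E_\theta|(S_t-\pi(t)^{1/2}O_t)\theta|^2\,dt. \tag{4}$$

*The integrand.* Fix $t$ and omit it from the notation. Under $\mathrm E_\theta$, the diagonal entries of $S$ are independent. Their means $\pi_i$ satisfy
$$\pi_i\le C\pi,\qquad |\pi_i-\pi|\le\|L_i-1\|_2\,\pi^{1/2}\le C_1\|\theta\|_\infty\pi^{1/2}.$$
We claim that

$$\mathrm E_\theta|(S-\pi^{1/2}O)\theta^j|^2\le C(\ell_j\log n+\|\theta\|_\infty^2)|\theta^j|^2. \tag{5}$$

The left side is always at most $C\pi|\theta^j|^2$. This proves (5) if $\ell_j>\pi/(C_0\log n)$, or if $\pi\le16C_1^2\|\theta\|_\infty^2$.

In the remaining case, $j\le k$ and $|\pi_i/\pi-1|\le1/4$. On $V_k$, the matrix $P_kSP_k/\pi$ is a sum of independent positive matrices of norm at most $1/(C_0\log n)$, and its mean has spectrum in $[3/4,5/4]$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), its spectrum leaves $[1/2,3/2]$ with probability at most $2ne^{-cC_0\log n}\le1/n$.

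That event contributes at most $4|\theta^j|^2/n\le4\ell_j|\theta^j|^2$, since a nonzero subspace has leverage at least $1/n$. On its complement Lemma A.2 applies. Separating variance and squared mean gives

$$\pi\,\mathrm E_\theta|P_j(S/\pi-I)\theta^j|^2\le\Big(\ell_j\max_i\frac{\pi_i}{\pi}+\max_i\frac{(\pi_i-\pi)^2}{\pi}\Big)|\theta^j|^2.$$

This proves (5).

Apply (5) and Minkowski's inequality in (4) for $t\le C\log n$. Larger $t$ contribute at most $C|\theta|^2/n\le C(\sum_j\ell_j^{1/2}|\theta^j|)^2$. Together with (3), this bounds $\mathrm E|\Lambda-L^*|$ by (2).

*Kernels.* Take the conditional law of $N$ given $(\varepsilon_i)$, and that of $(\varepsilon_i)$ given $N$. Since $\Lambda$ is a function of $(\varepsilon_i)$ and $L^*$ is a function of $N$, each kernel has error at most $\mathrm E|\Lambda-L^*|/2$. The construction is Borel in the projections, so the kernels can be chosen jointly measurable in them. ∎

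For Lemmas A.4–A.6, assume C1–C5 and $s>1/2$. Put $r=n^{-s/(2s+1)}$, so that $2^{j_0}\asymp nr^2$ and $2^{-j_0s}\asymp r$. Define

$$N_j(a,b)^2=\int|a|^2+\langle(K+\mu_j)b,b\rangle,\qquad \|b\|_*=\|(K+\mu_{j_1})^{-\nu}b\|.$$

Condition C4 gives $\|\beta\|_*\le R$.

**Lemma A.4.** *Consider a subsample of size of order $n$, with empirical $L^2$ norm $\|\cdot\|_n$. With probability tending to one, the following hold for all $j_0\le j\le j_1$.*

*(i) $N_j(a,b)\le C\|\tilde X^Ta(U)+\langle b,Z\rangle\|_n$ on $\mathcal S_j$.*

*(ii) $\|b\|_*\asymp\|(\hat K+\mu_{j_1})^{-\nu}b\|$ for all $b$. If $b_j$ is the projection of $b$ onto the slope part of $\mathcal S_j$, then*

$$\langle(K+\hat K)(b-b_j),b-b_j\rangle\le C2^{-2js}\|b\|_*^2.$$

*Moreover, the leverage of $V_j$ satisfies $\ell_j\prec2^j/n$, and $\dim V_j\prec2^j$.*

**Proof.** Consider pairs with $a$ piecewise polynomial at level $j$ and $b\in L^2$ arbitrary, under the Hilbert norm $N_j$. Evaluation at $W$ is represented by a vector $\Phi_j(W)$ with

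$$|\Phi_j(W)|^2\le C2^j|\tilde X|^2+\sum_k\frac{\langle Z,\phi_k\rangle^2}{\lambda_k+\mu_j}.$$

By C3, $\sum_k\lambda_k/(\lambda_k+\mu_j)\le C\mu_j^{-1/\beta_1}\le C2^j$. By C1 and Minkowski's inequality, $2^{-j}|\Phi_j(W)|^2$ therefore has bounded moments of every order. Also $\|\mathrm E\Phi_j\otimes\Phi_j\|\le C$.

The inequality of Rudelson (1999), applied in the span of $m\ge2$ vectors, states that for independent random signs $\sigma_i$,
$$\mathrm E\Big\|\sum\sigma_iy_i\otimes y_i\Big\|\le C(\log m)^{1/2}\max_i|y_i|\,\Big\|\sum y_i\otimes y_i\Big\|^{1/2}.$$
Let $e_j$ be the expected operator norm error of the sample mean of $\Phi_j\otimes\Phi_j$. Symmetrization gives, for each $k$,
$$e_j\le C_k\{2^jn^{1/k-1}\log n\,(1+e_j)\}^{1/2}.$$
Since $(2s+1)/(4s)<1$, we have $e_j\le Cn^{-c}$.

There are $O(\log n)$ levels. Hence, with probability tending to one, empirical and population squared norms differ by at most $o(1)N_j^2$ at all levels. In particular,
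$$(K+\mu_j)/2\preceq\hat K+\mu_j\preceq3(K+\mu_j)/2.$$

On $\mathcal S_j$ we have $\mu_j\|b\|^2\le\langle\hat Kb,b\rangle$, and it follows that $\mu_j\|b\|^2\le3\langle Kb,b\rangle$. Condition C2 now gives (i).

The first assertion of (ii) follows from operator monotonicity of $x^{2\nu}$, as $2\nu\le1$. For the second, use $K+\hat K\preceq3(\hat K+\mu_{j_1})$ and

$$\langle(\hat K+\mu_{j_1})(b-b_j),b-b_j\rangle\le(2\mu_j)^{1+2\nu}\|(\hat K+\mu_{j_1})^{-\nu}b\|^2.$$

Finally, (i) gives $v_i^2\le C|\Phi_j(W_i)|^2|v|^2/n$ for $v\in V_j$. This bounds the leverage, and the dimension is the trace of the projection. ∎

**Lemma A.5.** *Let $Y=\theta+\varepsilon$ have i.i.d. errors with $\tau$th quantile zero. Suppose that their density is bounded, and bounded away from zero on $[-1,1]$. Let $\hat\theta$ minimize the check loss over a subspace $V$ with projection $P$, dimension $d$ and leverage $\ell$. If $t\ge C|\theta-P\theta|$ and $0<t\le\ell^{-1/2}$, then for every $k\ge1$,*

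$$P(|\hat\theta-P\theta|>t)\le C_k(d/t^2)^{k/2}.$$

**Proof.** The function $\mathrm E\{\rho_\tau(\varepsilon_1-u)-\rho_\tau(\varepsilon_1)\}$ lies between $c\min(u^2,1)$ and $Cu^2$. If $v\in V$ and $|v|=t$, then $\|v\|_\infty\le1$. For $|v_i|\le1$ and any $z$, we have $\min\{(v_i-z)^2,1\}\ge v_i^2/2-z^2$. Thus the expected loss at $P\theta+v$ exceeds that at $P\theta$ by at least $ct^2$.

The check loss is 1-Lipschitz. Apply symmetrization, the contraction inequality and the Khintchine–Kahane inequality (Ledoux and Talagrand, 1991, Chapter 4). The supremum over $|v|\le t$ of the centred loss difference then has $L^k$ norm at most $C_ktd^{1/2}$. Markov's inequality and convexity finish the proof. ∎

**Lemma A.6.** *In either experiment, the estimators of Step 1 satisfy*

$$\langle K(\hat\beta-\beta),\hat\beta-\beta\rangle\prec r^2,\qquad\|\hat\beta\|_*\prec1,\qquad\|\hat\alpha-\alpha\|_\infty\prec r.$$

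**Proof.** Let $a$ be the piecewise Taylor polynomial of $\alpha$ at level $j_0$, so that $\|\alpha-a\|_\infty\le Cr$. By Lemma A.4(ii), $(a,\beta_{j_0})$ approximates $g$ with empirical error $\prec r$.

On the first quarter, apply Lemma A.5 conditionally on the covariates, with $t=n^{1/2+\eta}r$ and $\eta$ small. This is permitted because $t^2\ell_{j_0}\prec n^{1+2\eta}r^4$, a negative power of $n$. Lemma A.4(i) gives
$$\langle(K+\mu_{j_0})(\hat\beta-\beta_{j_0}),\hat\beta-\beta_{j_0}\rangle\prec r^2.$$
Together with Lemma A.4(ii), this proves the first claim. The second follows from $\|\beta_{j_0}\|_*\le C$ and
$$\|\hat\beta-\beta_{j_0}\|_*\le C\mu_{j_0}^{-\nu}\|\hat\beta-\beta_{j_0}\|\prec\mu_{j_0}^{-\nu-1/2}r\asymp1.$$

On the second quarter, C1 and independence give $\max_i|\langle\hat\beta-\beta,Z_i\rangle|\prec r$. The minimization separates over the subintervals. Each contains $\prec r^{-2}$ observations, and each local space has bounded dimension and leverage $\prec r^2$. The Euclidean approximation error of $a$ in each subinterval is thus $\prec1$.

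Apply Lemma A.5 with $t=n^\eta$ and $k$ large, and take a union bound. By Lemma A.4(i), the integral of $|\hat\alpha-a|^2$ over every subinterval is $\prec1/n$. Since $\hat\alpha-a$ is a polynomial there, $\|\hat\alpha-a\|_\infty\prec(2^{j_0}/n)^{1/2}\asymp r$. ∎

**Proof of Theorem 1.** In Step 2, condition on the pilot half and on all covariates. Put $\theta_i=g(W_i)-\hat g(W_i)$. The centred responses are $\theta_i$ plus independent errors. By Lemma A.1, Lemma A.3 applies to the location family of $f$.

Lemma A.6 and C1 give $\|\theta\|_\infty\prec r$. The function $\hat\alpha$ is piecewise polynomial at every level $j\ge j_0$, and $\|\beta-\hat\beta\|_*\prec1$. Lemma A.4(ii) therefore gives $\mathrm{dist}(\theta,V_j)\prec n^{1/2}2^{-js}$. Hence
$$|\theta^{j_0}|\prec n^{1/2}r,\qquad|\theta^j|\prec n^{1/2}2^{-js}\quad(j_0<j\le j_1+1),$$
where the first component is the projection onto $V_{j_0}$ and the last space is the whole space. Consequently (2) is

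$$\prec n^{1/2}r^{1+\delta}+\sum_{j\ge j_0}2^{j(1/2-s)}+n^{1/2}2^{-j_1s}\ \le\ C\{n^{1/2}r^{1+\delta}+n^{(1-2s)/4}\}. \tag{6}$$

Both terms are negative powers of $n$ when $s>1/(2\delta)$. Since total variation is bounded by one, the expected conditional error tends to zero.

Thus the error distribution of one half can be changed in either direction, whichever of the two distributions the other half has. Doing so twice and using the triangle inequality proves the theorem. All bounds are uniform over C1–C3. ∎

For Lemmas A.7–A.10, assume C1–C6. By rescaling the response, we may take $J=1$.

**Lemma A.7.** *Let $\varsigma(d\xi)=(2\pi)^{-1}|\widehat{h'}(\xi)|^2d\xi$, where the hat denotes the Fourier transform. For all small $u>0$,*

$$\varsigma\{c/u<|\xi|\le1/u\}\ge cu^{2\delta},\qquad\|\nabla_u^2h\|_2\asymp\|\nabla_u^2\rho\|_{L^2(f)}\asymp u^{1+\delta}.$$

**Proof.** Since $h'=-\psi h/2$ and $\delta<1$, conditions C5 and C6 give
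$$\int(2-2\cos u\xi)\,d\varsigma=\|h'(\cdot+u)-h'\|_2^2\asymp u^{2\delta}.$$
For large $t$, averaging the upper bound over $u\in(0,2/t)$ gives $\varsigma(|\xi|>t)\le Ct^{-2\delta}$. Taking $u=1/t$ gives $\int_{|\xi|\le t}\xi^2d\varsigma\le Ct^{2-2\delta}$.

Frequencies outside $(1/(Hu),H/u]$ therefore contribute at most $Cu^{2\delta}(H^{2\delta-2}+H^{-2\delta})$ to the displayed integral. Fix $H$ large and replace $u$ by $Hu$ to obtain the first claim. The others follow from
$$\|\nabla_u^2h\|_2^2=\int(2-2\cos u\xi)^2\xi^{-2}d\varsigma,\qquad\nabla_u^2\rho=-2\nabla_u^2h/h+O(u^2).\qquad∎$$

**Lemma A.8.** *Suppose there are priors giving $\Theta$ probability tending to one, and real valued losses $L$, with the following properties under the joint law of parameter and data.*

*(a) Some procedure in $\mathcal E_n$ has $\mathrm EL\le-c$ and $\mathrm EL^2\le C$.*

*(b) Every procedure in $\mathcal G_n$ has $L\ge L_1-L_2$, where $L_2\ge0$ and, uniformly over procedures, $\mathrm EL_1\ge-o(1)$, $\mathrm EL_1^2\le C$ and $\mathrm EL_2=o(1)$.*

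*Then $\liminf\mathrm{def}(\mathcal G_n,\mathcal E_n)>0$.*

**Proof.** Clip the loss to $[-m,m]$. The Bayes risk is then at most $-c+C/m$ in $\mathcal E_n$, and at least $-C/m-o(1)$ in $\mathcal G_n$. On the other hand, the second risk exceeds the first by at most $2m\,\mathrm{def}(\mathcal G_n,\mathcal E_n)+o(1)$. Take $m=4C/c$. ∎

From now on, fix a small constant $\kappa>0$ and redefine $r$ by

$$D=\lfloor(\kappa n^\delta)^{1/(1+\delta)}\rfloor,\qquad r=(D/n)^{1/2},\qquad\text{so that}\quad Dr^{2\delta}=nr^{2+2\delta}\to\kappa. \tag{7}$$

Since $\delta<1$, we have $D^{1/2}r\to0$.

**Lemma A.9.** *If $q\le1/(2\delta)$, then $\liminf\mathrm{def}(\mathcal G_n,\mathcal E_n)>0$.*

**Proof.** Let $\chi$ be a nonzero smooth function supported in $(0,1)$, with $0\le\chi\le1$. Put $v_k(u)=r\chi(Du-k+1)$. Let $\alpha_0=\sum_{k\le D}\vartheta_kv_k$, with $\vartheta_k$ independent and uniform on $\{-1,0,1\}$, and set all other parameters to zero. The Hölder norm of $\alpha_0$ is at most $CrD^q\le C\kappa^{1/(2\delta)}$, which is at most $R$ for small $\kappa$.

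Put $a_k=\sum_iv_k(U_i)^2$ and $\bar a_k=\mathrm Ea_k$. Then $\bar a_k\asymp1$ and $\mathrm E|a_k-\bar a_k|\le Cr$. For a large constant $H$, a decision consists of pairs $(z_k,b_k)\in[H^{-1},H]\times\{0,1\}$. The loss is $L=D^{-1/2}\sum_kl_k$, where

$$l_k=b_k\{z_k^{-1}I(\vartheta_k=1)+z_kI(\vartheta_k=-1)-2e^{-\bar a_k/2}I(\vartheta_k=0)\}.$$

In both experiments the $\vartheta_k$ are independent given the data. Let $\Lambda_k^\pm$ be the likelihood ratios of $\vartheta_k=\pm1$ against $\vartheta_k=0$, and let $p_k$ be the posterior probability of $\vartheta_k=0$. The posterior mean of $l_k$ is

$$\bar l_k=b_kp_k(z_k^{-1}\Lambda_k^++z_k\Lambda_k^--2e^{-\bar a_k/2}).$$

The variable $L_1=D^{-1/2}\sum(l_k-\bar l_k)$ has mean zero and bounded variance.

In $\mathcal G_n$, we have $\Lambda_k^+\Lambda_k^-=e^{-a_k}$. The arithmetic–geometric mean inequality gives $\bar l_k\ge-|a_k-\bar a_k|$. Thus (b) of Lemma A.8 holds, with $\mathrm EL_2\le CD^{1/2}r\to0$.

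In $\mathcal E_n$, put $\Omega_k=\bar a_k+\log(\Lambda_k^+\Lambda_k^-)$. Let $\mathrm E_0$ and $P_0$ refer to the law given $\vartheta_k=0$. Under this law,
$$\Omega_k=\bar a_k-\sum_i\nabla^2_{v_k(U_i)}\rho(\varepsilon_i).$$
Lemma A.1 gives
$$\mathrm E\nabla_v^2\rho(\varepsilon)=\int_0^v\{\bar\psi(t)-\bar\psi(-t)\}\,dt=v^2+O(v^{2+2\delta}+v^3).$$
Since $n/D=r^{-2}$, it follows that $\mathrm E_0\Omega_k=O(r^{2\delta}+r)=o(r^\delta)$.

By Lemma A.7, the variance of $\Omega_k$ is of exact order $r^{2\delta}$. Its independent summands are bounded by $Cr$, so its fourth central moment is $O(r^{4\delta})$. The Paley–Zygmund inequality, applied to the negative part, gives $P_0(\Omega_k<-cr^\delta)\ge c$.

The variables $\log\Lambda_k^\pm$ have bounded means and variances under $P_0$. For large $H$, we may therefore intersect the last event with the event
$$z_k^*:=(\Lambda_k^+/\Lambda_k^-)^{1/2}\in[H^{-1},H]$$
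and keep probability bounded away from zero. Choose $(z_k,b_k)=(z_k^*,1)$ if $z_k^*$ is in this interval and $\Omega_k<0$. Otherwise choose $b_k=0$. Then
$$\bar l_k=2b_kp_ke^{-\bar a_k/2}(e^{\Omega_k/2}-1)\le0.$$

For any function $G$ of the data, $\mathrm E(p_kG)=\mathrm E_0G/3$. Hence $\mathrm E\bar l_k\le-cr^\delta$ and $\mathrm E\bar l_k^2\le Cr^{2\delta}$. By (7) and Minkowski's inequality, $\mathrm EL\le-c$ and $\mathrm EL^2\le C$. Lemma A.8 applies. ∎

**Lemma A.10.** *If $\beta_1(\nu+1/2)\le1/(2\delta)$, then $\liminf\mathrm{def}(\mathcal G_n,\mathcal E_n)>0$.*

**Proof.** *Step 1: prior and loss.* Let $\vartheta\sim N(0,I_D)$, $\alpha=0$ and $\beta=\sum_{k\le D}\vartheta_k\phi_k/(n\lambda_k)^{1/2}$. When $|\vartheta|^2\le2D$,
$$\|K^{-\nu}\beta\|^2\le Cn^{-1}D^{1+1/\delta}\le C\kappa^{1/\delta}.$$
So $\Theta$ has prior probability tending to one if $\kappa$ is small.

Put $x_i=(\langle Z_i,\phi_k\rangle/(n\lambda_k)^{1/2})_{k\le D}$ and $u_i=x_i^T\vartheta$. Then $Y_i=u_i+\varepsilon_i$ and $\mathrm Ex_ix_i^T=I/n$. By C1, in every $L^k$ a linear form $v^Tx_i$ is $O(|v|n^{-1/2})$, and $|x_i|$, $u_i$ and $|\vartheta|n^{-1/2}$ are $O(r)$.

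A decision is a pair $(t,A)$ with $t\in\mathbb R^D$ and $0\preceq A\preceq2I$. The loss is

$$L=D^{-1/2}\{(\vartheta-t)^TA(\vartheta-t)-\mathrm{tr}A/2\}.$$

*Step 2: posterior identities.* In $\mathcal E_n$, define

$$\hat\vartheta=\tfrac12\sum_ix_i\psi(Y_i),\qquad e=\vartheta-\hat\vartheta,\qquad\Gamma=\vartheta-\sum_ix_i\{\psi(Y_i)-\psi(\varepsilon_i)\}.$$

The gradient of the log posterior density is $-\vartheta+\sum x_i\psi(\varepsilon_i)=-2e+\Gamma$. For a symmetric matrix $A$ depending on the data, put $Q(A)=e^TAe-\mathrm{tr}A/2$. Integration by parts against the vector fields $Ae$ and $Q(A)Ae$ gives

$$\mathrm EQ(A)=\tfrac12\mathrm E\,e^TA\Gamma,\qquad2\mathrm EQ(A)^2=\mathrm E\{Q(A)e^TA\Gamma\}+2\mathrm E|Ae|^2. \tag{8}$$

The posterior has Gaussian tails, and every matrix used below has all moments finite, so these operations are justified. Taking $A=F^TF$ in the first identity yields

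$$\mathrm E|Fe|^2\le\mathrm E\|F\|_{HS}^2+\tfrac14\mathrm E|F\Gamma|^2, \tag{9}$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

Let $b=\mathrm E(\Gamma\mid\vartheta)=-n\mathrm E[x_1\{\bar\psi(u_1)-u_1\}\mid\vartheta]$. By Lemma A.1 and the Cauchy–Schwarz inequality in each direction, $|b|$ is $O\{n^{1/2}(r^{1+2\delta}+r^2)\}=o(1)$ in every $L^k$.

Given $\vartheta$, the summands of $\Gamma$ are independent. Expanding the fourth moment and using C5 gives
$$\mathrm E|\Gamma|^4\le C\{(nr^{2+2\delta})^2+nr^{4+2\delta}\}+o(1)\le C.$$
Since $2e=\Gamma+\vartheta-\sum x_i\psi(\varepsilon_i)$, we also have $\mathrm E|e|^4\le CD^2$. Hence (8) implies

$$\mathrm EQ(A)^2\le CD\qquad\text{whenever }\|A\|\le2. \tag{10}$$

*Step 3: the Gaussian experiment.* Use the same definitions with $\psi(y)=y$. Then (8)–(10) still hold, and $\mathrm E|\Gamma|^2\le Cnr^4\to0$. So $\mathrm EQ(A)=o(D^{1/2})$ uniformly over procedures.

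For a decision $(t,A)$, let $a$ be a unit vector parallel to $A^{1/2}(\hat\vartheta-t)$, chosen arbitrarily if that vector is zero. Completing the square gives
$$D^{1/2}L\ge Q(A)-(a^TA^{1/2}e)^2.$$
The last square has bounded expectation by (9). This verifies (b) of Lemma A.8.

*Step 4: a matrix that detects favourable directions.* Return to $\mathcal E_n$. Define

$$w_0=\frac{\nabla_r^2h}{rh},\qquad w=w_0-\mathrm Ew_0(\varepsilon),\qquad M=r^{-1-\delta}\sum_iw(Y_i)x_ix_i^T.$$

By Lemmas A.1 and A.7, $w_0$ and $w$ are uniformly bounded and have $L^2(f)$ norm $O(r^\delta)$. For $|u|\le1$, it follows that

$$\mathrm Ew(\varepsilon+u)^2\le Cr^{2\delta},\qquad|\mathrm Ew(\varepsilon+u)|+|\mathrm E(w\psi)(\varepsilon+u)-\mathrm E(w\psi)(\varepsilon)|\le Cr^\delta|u|. \tag{11}$$

The event $|u_i|>1$ has conditional probability at most $C_k(|\vartheta|n^{-1/2})^k$ for every $k$. It is negligible in all the following bounds. We claim that

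$$\mathrm EQ(I)=o(D^{1/2}),\qquad\mathrm EQ(M)\ge cD^{1/2},\qquad\mathrm E\,\mathrm{tr}M^4\le CD. \tag{12}$$

For the first claim, condition on $\vartheta$. The vector $2e$ has mean $\vartheta+b$. Since $\mathrm E\psi(\varepsilon+u)^2=1+O(|u|)$, its covariance differs from $I$ by an operator whose norm is $O(r)$ in every $L^k$. Thus
$$4\mathrm E|e|^2=2D+o(D^{1/2})+O(Dr)=2D+o(D^{1/2}).$$

For the second claim, write $(x,u,Y)=(x_1,u_1,Y_1)$ and
$$2e=\vartheta+\Xi-x\psi(Y),\qquad\Xi=\vartheta-\sum_{i\ge2}x_i\psi(Y_i).$$
Given $\vartheta$, the vector $\Xi$ is independent of $(x,Y)$. It has mean $b'=\vartheta/n+(1-1/n)b$ and a covariance $\Sigma$ with $\|\Sigma-I\|=O(r)$ in every $L^k$. The variable $z=x^Tb'$ is $o(n^{-1/2})=o(r^{1+\delta})$ in every $L^k$. We have

$$\begin{aligned}4\mathrm E\{(x^Te)^2-|x|^2/2\mid\vartheta,x,Y\}={}&u^2-|x|^2+\{x^T(\Sigma-I)x+2uz+z^2\}\\&-2(u+z)|x|^2\psi(Y)+|x|^4\psi(Y)^2.\end{aligned}$$

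Multiply by $w(Y)$ and take expectations, using (11).

- The term in braces is $o(r^{2+\delta})$ and does not involve $\varepsilon_1$. It contributes $o(r^{3+2\delta})$.
- The term $u|x|^2\psi(Y)$ contributes $O(r^{4+\delta})$, because $\mathrm E(u\mid x)=0$.
- The term $z|x|^2\psi(Y)$ contributes $o(r^{3+2\delta})$.
- The last term contributes $O(r^{4+\delta})$.

As $\delta<1$, all four contributions are $o(r^{3+2\delta})$.

For the leading term, expand $h(\cdot-u)^2=-h^2+2h\,h(\cdot-u)+\{h(\cdot-u)-h\}^2$. Plancherel's identity gives

$$\mathrm Ew(\varepsilon+u)=\text{const}-\frac2r\int(2-2\cos r\xi)\cos(u\xi)\,\xi^{-2}d\varsigma+\mathrm{rem}(u).$$

The remainder is bounded, and it is $O(r^\delta u^2)$ for $|u|\le1$. Given $x$, we have $u\sim N(0,|x|^2)$, so
$$\mathrm E\{(u^2-|x|^2)\cos u\xi\mid x\}=-|x|^4\xi^2e^{-|x|^2\xi^2/2}.$$
Therefore

$$\mathrm E\,w(Y)(u^2-|x|^2)=\frac2r\,\mathrm E\Big\{|x|^4\int(2-2\cos r\xi)e^{-|x|^2\xi^2/2}d\varsigma\Big\}+O(r^{4+\delta}).$$

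The integrand is nonnegative. Since $\mathrm E|x|^2=r^2$ and $\mathrm E|x|^4\le Cr^4$, we have $P(r/2\le|x|\le Cr)\ge c$. By Lemma A.7, the right side is at least $cr^{3+2\delta}$. Summing over observations gives
$$\mathrm EQ(M)\ge cnr^{2+\delta}=cDr^\delta\ge cD^{1/2}.$$

For the third claim, (11) shows that $\|\mathrm E(M\mid\vartheta)\|$ is $O(1)$ in every $L^k$. Given $\vartheta$, let $G_i$ be the centred summands of $M$. Using $\mathrm{tr}(G_1G_2G_1G_2)\le\mathrm{tr}(G_1^2G_2^2)$, we obtain

$$\mathrm E\Big\{\mathrm{tr}\Big(\sum G_i\Big)^4\,\Big|\,\vartheta\Big\}\le n\mathrm E(\mathrm{tr}G_1^4\mid\vartheta)+3D\|n\mathrm E(G_1^2\mid\vartheta)\|^2.$$

By (11) and C1, the last norm is $O(1)$ in every $L^k$. The first term has expectation at most $Cnr^{8+2\delta}r^{-4-4\delta}\le CD$. This proves (12).

*Step 5: the procedure.* Write $M=M_1+M_2$, where $M_1$ keeps the eigenvalues of absolute value at most $H$. By (12),
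$$\mathrm E\|M_2\|_{HS}^2\le CD/H^2,\qquad\mathrm E|M_2\Gamma|^2\le(\mathrm E\,\mathrm{tr}M^4\;\mathrm E|\Gamma|^4)^{1/2}\le CD^{1/2}.$$
Then (8) and (9) give $|\mathrm EQ(M_2)|\le C(D^{1/2}/H+D^{1/4})$. Fix $H$ so large that $\mathrm EQ(M_1)\ge cD^{1/2}$ for all large $n$.

The decision $t=\hat\vartheta$, $A=I-M_1/H$ satisfies $0\preceq A\preceq2I$. By (12) and (10), it has $\mathrm EL\le-c$ and $\mathrm EL^2\le C$. This verifies (a) of Lemma A.8. ∎

**Proof of Theorem 2.** If $s\le1/(2\delta)$, then Lemma A.9 or Lemma A.10 applies. The final assertion follows on combining this with Theorem 1. ∎

**Proof of Theorem 3.** Here $\psi(y)=\tau-I(y<0)$ and $J=f(0)=\tau(1-\tau)$. Also
$$\mathrm E\{\psi(\varepsilon+u)-\psi(\varepsilon)\}^2=|P(\varepsilon<-u)-\tau|\asymp|u|$$
for small $u$. So C5 and C6 hold with $\delta=1/2$, and (ii) follows from Theorems 1 and 2.

For (i), replace each centred response in Step 2 by its sign. Since $P(\varepsilon+u<0)=\tau-Ju+O(u^2)$, the likelihood ratio of the sign is $1+u\psi+O(u^2)$. The sign family therefore satisfies the hypothesis of Lemma A.3 with $\delta=1$ and the same $J$. The proof of Theorem 1, in the direction from $\mathcal E_n$ to $\mathcal G_n$, now gives (6) with $\delta=1$. That bound is a negative power of $n$ whenever $s>1/2$. ∎

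## References

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *The Annals of Statistics*, **24**, 2384-2398.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *The Annals of Statistics*, **26**, 279-287.

Cai, T. T. and Zhou, H. H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. *The Annals of Statistics*, **37**, 3204-3235.

Ding, H., Zhang, R. and Zhang, J. (2018). Quantile estimation for a hybrid model of functional and varying coefficient regressions. *Journal of Statistical Planning and Inference*, **196**, 1-18.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *The Annals of Probability*, **48**, 2494-2524.

Feng, S. and Xue, L. (2016). Partially functional linear varying coefficient model. *Statistics*, **50**, 717-732.

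Fisher, R. A. (1934). Two new properties of mathematical likelihood. *Proceedings of the Royal Society A*, **144**, 285-307.

Grama, I. G. and Neumann, M. H. (2006). Asymptotic equivalence of nonparametric autoregression and nonparametric regression. *The Annals of Statistics*, **34**, 1701-1732.

Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Mathematical Methods of Statistics*, **11**, 1-36.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics*, **35**, 70-91.

Kato, K. (2012). Estimation in functional linear quantile regression. *The Annals of Statistics*, **40**, 3108-3136.

Le Cam, L. and Yang, G. L. (2000). *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer, New York.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

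Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. *The Annals of Statistics*, **39**, 1471-1495.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *The Annals of Statistics*, **24**, 2399-2430.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *The Annals of Statistics*, **36**, 1957-1982.

Rudelson, M. (1999). Random vectors in the isotropic position. *Journal of Functional Analysis*, **164**, 60-72.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, **12**, 389-434.
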